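\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\UF}{\mathrm{UF}_1}
\newcommand{\FO}{\mathrm{FO}^2}
\newcommand{\MFO}{\mathrm{MFO}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\Pal}{\mathit{Pal}}
\newcommand{\Row}{\mathit{Row}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\Agree}{\mathit{Agree}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\ov}{\overline}

\begin{document}

\title{The cost of translating the uniform one-dimensional fragment into monadic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hella and Kuusisto proved the equality-free uniform one-dimensional fragment $\UF$ decidable by translating it into monadic first-order logic. We study how short such a translation can be, measuring sentences by their number $n$ of symbols. We prove that satisfiability for $\UF$ is not in $\NTIME(2^{\varepsilon n\log n})$ for some $\varepsilon>0$. In this measure $\UF$ is therefore strictly harder than monadic logic and two-variable logic, and no polynomial-time translation into either has length $o(n\log n)$. The original translation is \emph{faithful}: it preserves the possible sets of unary types of models. We give a faithful polynomial-time translation of length $O(n^2)$, and we show that, under the nondeterministic exponential time hypothesis, no faithful polynomial-time translation has length $o(n^2)$. A complexity assumption is needed here, since $\mathrm{NP}=\mathrm{coNP}$ would give one of length $O(n\log n)$.
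\end{abstract}

\section{Introduction}

Monadic first-order logic $\MFO$ and two-variable logic $\FO$ are two of the basic decidable fragments of first-order logic. Their satisfiability problems are $\mathrm{NEXPTIME}$-complete \cite{lewis,furer,gkv}. More precisely, both are solvable in nondeterministic time $2^{O(n)}$, where $n$ is the number of symbols in the input sentence.

The \emph{uniform one-dimensional fragment} $\UF$ was introduced by Hella and Kuusisto \cite{hk} in order to carry equality-free $\FO$ over to relations of higher arities. They proved it decidable by a satisfiability preserving translation into $\MFO$. The translation lists all the ways in which a tuple can satisfy the relations of the vocabulary, and its output can be doubly exponentially long.

Kiero\'nski and Kuusisto \cite{kk} then showed that $\UF$ is $\mathrm{NEXPTIME}$-complete, even with equality. Hence a translation of polynomial length exists. The same complexity has since been established for some variants with mixed quantifier blocks \cite{fk} and for Maslov's class $\ov{\mathrm K}$ \cite{fkm}, and polynomial-time model counting has been extended from $\FO$ to $\UF$ \cite{kl}. The step from $\FO$ to $\UF$ is accordingly regarded as free in terms of complexity; see the survey \cite{survey}. As far as we know, the only lower bounds recorded for the satisfiability problem of $\UF$ are those inherited from $\MFO$ and $\FO$.

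In this paper we show that \emph{higher arities do have a cost}. We prove that there is an $\varepsilon>0$ such that satisfiability for $\UF$ is not in $\NTIME(2^{\varepsilon n\log n})$. It follows, with no complexity assumption, that no polynomial-time translation of $\UF$ into $\MFO$ or $\FO$ has length $o(n\log n)$. It also follows that a polynomial-time translation into $\FO$, whatever its length, cannot enlarge models by a factor of only $2^{o(n\log n)}$.

The translation of \cite{hk} preserves more than satisfiability. A sentence and its translation remain equisatisfiable when both are conjoined with any $\MFO$-sentence over the original unary symbols. We call such translations \emph{faithful}. We give a faithful polynomial-time translation of length $O(nk)$, where $k\leq n$ is the largest number of distinct variables in an atom. Under the nondeterministic exponential time hypothesis (NETH), we show that this is optimal up to a constant factor, both for large constant $k$ and for $k$ growing regularly with $n$. In particular, \emph{under NETH the best faithful polynomial-time translation is quadratic}. On the other hand, if $\mathrm{NP}=\mathrm{coNP}$, then length $O(n+k\log k)$ is attainable. Thus our unconditional bound on the length of translations cannot be raised without separating $\mathrm{NP}$ from $\mathrm{coNP}$.

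Several ingredients come from earlier work. Tuples of variables serve as numerals in Lewis's lower bound for the Bernays--Sch\"onfinkel class \cite{lewis}, and the encoding of tilings by unary predicates is as in \cite{furer,bgg}. Permutations of variables are used in \cite{fkm} to force models of size $2^{\Omega(n\log n)}$ in $\ov{\mathrm K}$. Our bound has a different source: the satisfiable sentences used to prove it have models with $O(n)$ elements. The quadratic bound passes through crossword puzzles, whose exponential-time complexity was studied in \cite{crosswords}. The main new tool is a way of \emph{suspending the uniformity condition} inside many small subsets of a model at once, using a bounded number of long atoms.

\section{Preliminaries}

We write $[q]$ for $\{1,\dots,q\}$. Logarithms are to base two. If $\ov a=(a_1,\dots,a_q)$, then $\rho\ov a$ denotes the rotated tuple $(a_2,\dots,a_q,a_1)$. A tuple \emph{spans} the set of its entries.

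Vocabularies are relational. The logic $\MFO$ has only unary relation symbols and no equality. The logic $\FO$ has two variables, equality, and relation symbols of arity at most two.

The \emph{length} $|\varphi|$ of a formula is its number of symbol occurrences, where a variable or a relation symbol counts as one symbol. An atom with $r$ arguments thus has length $\Theta(r)$. After renaming symbols, a formula of length $n$ can be written with $O(n\log n)$ bits. The \emph{width} of $\varphi$ is the least $k\geq1$ such that no atom of $\varphi$ has more than $k$ distinct variables. We use $\vee$, $\to$, $\leftrightarrow$ and $\forall$ as abbreviations. We nest $\leftrightarrow$ only to a bounded depth, so this affects lengths by a constant factor.

Let $\sigma$ be a finite set of unary symbols. The \emph{colour} of an element of a model is the set of symbols in $\sigma$ that it satisfies. The \emph{palette} of a model is the set of colours of its elements. We let $\Pal_\sigma(\varphi)$ be the set of palettes of those models of $\varphi$ that interpret $\sigma$. When $\sigma$ is the set of unary symbols of $\varphi$, we write $\Pal(\varphi)$.

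Unary symbols $P_0,\dots,P_{m-1}$ assign an $m$-bit number to each element. The formula $\mathit{Inc}_P(x,y)$, defined as
\[
(P_0(x)\leftrightarrow\neg P_0(y))\wedge
\bigwedge_{i<m-1}\Bigl(\bigl(P_{i+1}(x)\leftrightarrow\neg P_{i+1}(y)\bigr)
\leftrightarrow\bigl(P_i(x)\wedge\neg P_i(y)\bigr)\Bigr),
\]
has length $O(m)$. It states that the number of $y$ is the number of $x$ plus one, modulo $2^m$.

The \emph{nondeterministic exponential time hypothesis}, NETH (cf.\ \cite{carmosino}), states that for some $\delta>0$, the unsatisfiable 3-CNF formulae with $v$ variables cannot be recognised in nondeterministic time $O(2^{\delta v})$.

\section{Translations of the one-dimensional fragment}

Let $V$ be a set of variables. A \emph{$V$-atom} is a relational atom whose set of variables is exactly $V$. The fragment $\UF$ of \cite{hk} is generated by the following rules.
\begin{enumerate}
\item Relational atoms with only one variable are formulae, as are $\top$ and $\bot$.
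\item Boolean combinations of formulae are formulae.
\item Let $Y$ be a finite set of variables and $V\subseteq Y$. Let $\beta$ be a Boolean combination of $V$-atoms and of formulae with free variables in $Y$. If the non-empty tuple $\ov y$ lists all variables of $Y$, or all but one, then $\exists\ov y\,\beta$ is a formula. We call it a \emph{block}.
\end{enumerate}
A quantifier-free, equality-free formula is \emph{uniform} if all of its atoms with two or more variables have the same set of variables. The universal closure of a uniform formula is in $\UF$.

A \emph{translation} maps each $\UF$-sentence $\varphi$ to a sentence $\varphi^*$ that is satisfiable iff $\varphi$ is. It is \emph{faithful} if $\Pal_\sigma(\varphi^*)=\Pal_\sigma(\varphi)$, where $\sigma$ is the set of unary symbols of $\varphi$. The sentence $\varphi^*$ may use new symbols, and its models may have any size. Since the $\MFO$-sentences over $\sigma$ express exactly the properties of palettes, this definition agrees with the one in the introduction.

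The translation of \cite{hk} is faithful, once its free variable is quantified existentially and its predicates $P_S$, for unary $S$, are renamed to $S$. Indeed, the construction in \cite[Section 4.2]{hk} replaces each element by copies of the same colour, one for each point of a hypertorus, and the construction in \cite[Section 4.3]{hk} keeps both the domain and the colours.

\subsection{Intuitions underlying the lower bounds}

Uniformity prevents a sentence from directly comparing facts that span different sets of two or more elements. It does not restrict comparisons between facts that span the \emph{same} set. Suppose that the first $n$ arguments of every long atom enumerate a set $X$. The remaining arguments can then range freely over $X$, and $O(n)$ of them address $n^{\Theta(n)}$ facts. These facts form a memory private to $X$, large enough for a computation with $2^{\Theta(n\log n)}$ steps.

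The quadratic bound comes from what such a computation can read. With $n$ unary symbols, the elements of $X$ carry $n^2$ bits. A monadic formula of length $O(n)$ has only $O(n)$ atoms with which to inspect them. A $\UF$-sentence of that length can rotate the tuple, visit all $n^2$ bits, and record its progress in the private memory.

\subsection{The target logics}

For the lower bounds on length we need only one property of $\MFO$ and $\FO$. It follows from the methods of \cite{lewis} and \cite{gkv}.

\begin{lemma}\label{target}
Given $\sigma$, a set $T$ of colours, and a sentence $\chi$ of $\MFO$ or $\FO$, whether $T\in\Pal_\sigma(\chi)$ can be decided in nondeterministic time $2^{O(|\chi|+|\sigma|)}$. In particular, satisfiability of $\chi$ can be decided in nondeterministic time $2^{O(|\chi|)}$.
\end{lemma}
\begin{proof}
See Appendix \ref{targetproof}.
\end{proof}

\subsection{Tilings}

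A \emph{domino system} consists of a finite set $D\supseteq\{0,1,\Box,\vdash,\dashv,\mathit{acc}\}$ of tiles and two relations $D_H,D_V\subseteq D^2$. Let $u$ be a binary word and $N\geq|u|+2$. An \emph{$N$-tiling for $u$} is a map $\{0,\dots,N-1\}^2\to D$ such that
\begin{enumerate}
\item horizontally adjacent tiles are related by $D_H$, and vertically adjacent tiles by $D_V$;
\item row $0$ reads ${\vdash}\,u\,\Box\cdots\Box\,{\dashv}$;
\item the tile in column $0$ of row $N-1$ is $\mathit{acc}$.
\end{enumerate}
We use the standard representation of computations by tilings (cf.\ \cite[Section 6.1]{bgg}) in the following form.

\begin{proposition}\label{tiling}
For every nondeterministic Turing machine $M$ there are a domino system and a constant $c$ with the following properties. If there is an $N$-tiling for $u$, then $M$ accepts $u$. If $M$ accepts $u$ within $s\geq|u|+2$ steps, then there is an $N$-tiling for $u$ for every $N\geq s^c$.
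\end{proposition}

\section{$\UF$ is harder than $\MFO$ and $\FO$}

Let us fix $n\geq2$ and a finite set $\sigma$ of unary symbols containing $G_1,\dots,G_{n-1}$. For $0\leq i<n$, put
\[
Q_i(x):=G_i(x)\wedge\neg G_{i+1}(x),
\]
where $G_0(x)$ stands for $\top$ and $G_n(x)$ for $\bot$. A $\sigma$-model is \emph{tagged} if it satisfies
\[
\psi_{\mathit{tag}}:=\forall x\bigwedge_{i<n}\bigl(G_{i+1}(x)\to G_i(x)\bigr).
\]
Each element of a tagged model satisfies exactly one formula $Q_i$, and we call $i$ its \emph{tag}. A \emph{transversal} is a set containing exactly one element with each tag.

\subsection{Suspending uniformity inside transversals}

Let $\Psi=\forall y_1\dots\forall y_p\,\mu$ be a sentence, where $p\geq1$ and $\mu$ is quantifier-free and equality-free. We do \emph{not} assume that $\mu$ is uniform. The symbols of $\mu$ outside $\sigma$ are called \emph{auxiliary}. Let $g$ be the number of occurrences of auxiliary symbols in $\mu$. We shall define a $\UF$-sentence $\Psi^{\mathit{loc}}$ that imposes $\Psi$ on every transversal separately.

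Let $\ov x=(x_0,\dots,x_{n-1})$ be new variables, and let $\ov y=(y_1,\dots,y_p)$. A \emph{move} is one of the following three pairs $\ov s\leadsto\ov s'$ of tuples of variables:
\begin{align*}
(\ov x,\ov y)&\leadsto(\rho\ov x,\ov y),\\
(\ov x,\ov y)&\leadsto(\ov x,\rho\ov y),\\
(\ov x,x_0,y_2,\dots,y_p)&\leadsto(\ov x,x_1,y_2,\dots,y_p).
\end{align*}
The two sides of each move span the same set of variables.

Take a fresh symbol $W$ of arity $n+p$. For each auxiliary symbol $R$, of arity $r$ say, take a fresh symbol $R'$ of arity $n+p+r$. Obtain $\mu'$ from $\mu$ by replacing each auxiliary atom $R(\ov u)$ with $R'(\ov x,\ov y,\ov u)$. Let $\Psi^{\mathit{loc}}$ be the conjunction of the universal closures of the formulae
\begin{align}
&\textstyle\bigwedge_{i<n}Q_i(x_i)\ \to\ W(\ov x,x_0,\dots,x_0),\label{L1}\\
&W(\ov s)\to W(\ov s'),\label{L2}\\
&R'(\ov s,\ov z)\leftrightarrow R'(\ov s',\ov z),\label{L3}\\
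&W(\ov x,\ov y)\to\mu'.\label{L4}
\end{align}
Here $\ov s\leadsto\ov s'$ ranges over the moves, $R$ ranges over the auxiliary symbols, and $\ov z$ is a tuple of distinct new variables. All these formulae are uniform. Hence $\Psi^{\mathit{loc}}$ is in $\UF$, and its length is $O\bigl((g+1)(n+|\Psi|)\bigr)$.

\begin{lemma}\label{local}
A tagged $\sigma$-model $\A$ expands to a model of $\Psi^{\mathit{loc}}$ iff, for every transversal $X$, the submodel $\A\upharpoonright X$ expands to a model of $\Psi$.
\end{lemma}
\begin{proof}
Let $X$ be a transversal, listed as $\ov a=(a_0,\dots,a_{n-1})$ in the order of the tags. A \emph{state of $X$} is a tuple $(\rho^i\ov a,\ov b)$ with $\ov b\in X^p$. Instances of the moves lead from states of $X$ to states of $X$.

Every state of $X$ can be reached in this way from $(\ov a,a_0,\dots,a_0)$. Indeed, by repeating the first move we can bring $b_1$ to the front of the first component. The third move then replaces $b_1$ by the cyclically next element of $\ov a$. By iterating, we can give $b_1$ any value in $X$. The second move lets us treat the $p$ coordinates in turn, and finally the first move produces any desired rotation of $\ov a$.

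Assume that an expansion of $\A$ satisfies $\Psi^{\mathit{loc}}$. By (\ref{L1}) and (\ref{L2}), every state of $X$ is in $W$. By (\ref{L3}), for every tuple $\ov c$ over $X$ the truth value of $R'(\ov e,\ov c)$ is the same for all states $\ov e$ of $X$. Give $R(\ov c)$ this truth value. For each $\ov b\in X^p$, formula (\ref{L4}) at the state $(\ov a,\ov b)$ shows that $\mu(\ov b)$ holds in the resulting expansion of $\A\upharpoonright X$.

For the converse, choose for every transversal $X$ relations $R_X$ on $X$ that make $\Psi$ true. Let $W$ be the set of all states of all transversals. For tuples $\ov d,\ov b,\ov c$ of lengths $n,p,r$, let $R'(\ov d,\ov b,\ov c)$ hold iff $\ov d$ spans a transversal $X$ and $\ov c\in R_X$. Then (\ref{L1}) and (\ref{L2}) hold. So does (\ref{L3}), because no move changes the set spanned by the first $n$ entries. At a state $(\ov d,\ov b)$ of $X$, the formula $\mu'$ has the truth value that $\mu(\ov b)$ has in the chosen expansion of $\A\upharpoonright X$. Thus (\ref{L4}) holds as well.
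\end{proof}

\subsection{Computing inside a transversal}

Let $\mathcal C$ be the class of languages $L$ of the following form. There is a nondeterministic machine $M$ that runs in time $2^{O(n\log n)}$ on pairs $(w,z)$ with $w\in\{0,1\}^n$ and $z\in\{0,1\}^{n\times n}$, and
\[
w\in L\quad\Leftrightarrow\quad M\text{ accepts }(w,z)\text{ for every }z\in\{0,1\}^{n\times n}.
\]
Machines that ignore $z$ show that $\NTIME(2^{O(n\log n)})\subseteq\mathcal C$.

Fix such a machine $M$; the constants in this subsection may depend on it. Let $w=w_0\dots w_{n-1}$, where $n\geq2$. We may assume that $M$ receives $(w,z)$ as the word
\[
u(w,z):=0^{n-1}\,w\,0^{n^2-2n}\,z,
\]
with $z$ written row by row. In row $0$ of a tiling for this word, $w_j$ is then in column $n+j$, and $z_{ij}$ is in column $n^2+in+j$, for $0\leq i,j<n$. By Proposition \ref{tiling}, we can choose $r=O(n)$, with $r\geq4$, such that for $N:=n^r$, the machine accepts $u(w,z)$ iff there is an $N$-tiling for $u(w,z)$.

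Let $\sigma$ consist of $G_1,\dots,G_{n-1}$ and $P_0,\dots,P_{n-1}$. A transversal $X$ determines a matrix $z(X)$, where $z(X)_{ij}=1$ iff the element of $X$ with tag $i$ satisfies $P_j$.

\begin{lemma}\label{compute}
From $w$ one can compute in polynomial time an equality-free universal sentence $\Psi_w$ of length $O(n)$, with $O(1)$ occurrences of auxiliary symbols, that has the following property. For every transversal $X$ of a tagged $\sigma$-model $\A$, the submodel $\A\upharpoonright X$ expands to a model of $\Psi_w$ iff $M$ accepts $(w,z(X))$.
\end{lemma}
\begin{proof}
We identify the elements of $X$ with their tags. A tuple $\ov u=(u_1,\dots,u_r)$ in $X^r$ is then a number below $N$, written in base $n$ with the least significant digit first. The sentence $\Psi_w$ is the universal closure of the conjunction of the formulae described below.

We first axiomatise a $2r$-ary symbol $S$. With $\ov s$ and $\ov t$ tuples of $r-1$ variables, take
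\begin{align}
\textstyle\bigvee_{i<n-1}\bigl(Q_i(y)\wedge Q_{i+1}(y')\bigr)\ &\to\ S(y\,\ov s,\ y'\,\ov s),\label{S1}\\
S(\ov s\,y'',\ \ov t\,y'')\wedge Q_{n-1}(y)\wedge Q_0(y')\ &\to\ S(y\,\ov s,\ y'\,\ov t).\label{S2}
\end{align}
The successor relation on $\{0,\dots,N-1\}$ satisfies both formulae. Conversely, any $S$ satisfying them contains every pair $(a,a+1)$ with $a<N-1$. We show this by induction on the number of carries in the addition. If there is no carry, then (\ref{S1}) applies. Otherwise $a$ and $a+1$ are written $(n-1)\,\ov s$ and $0\,\ov t$, where $\ov t$ is the successor of $\ov s$. Passing from $\ov s\,0$ to $\ov t\,0$ takes one carry fewer, so (\ref{S2}) applies.

For each tile $d$, take a $2r$-ary symbol $T_d$. The atom $T_d(\ov u,\ov v)$ means that $d$ is placed in column $\ov u$ of row $\ov v$. We state that exactly one of the atoms $T_d(\ov u,\ov v)$ holds, and we add
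\begin{align*}
&\neg\bigl(S(\ov u,\ov u')\wedge T_d(\ov u,\ov v)\wedge T_{d'}(\ov u',\ov v)\bigr)&&\text{for }(d,d')\notin D_H,\\
&\neg\bigl(S(\ov v,\ov v')\wedge T_d(\ov u,\ov v)\wedge T_{d'}(\ov u,\ov v')\bigr)&&\text{for }(d,d')\notin D_V,\\
&\textstyle\bigwedge_i\bigl(Q_0(u_i)\wedge Q_{n-1}(v_i)\bigr)\to T_{\mathit{acc}}(\ov u,\ov v),\\
&\textstyle\bigwedge_i Q_0(v_i)\wedge\mathit{Init}_d(\ov u)\to T_d(\ov u,\ov v)&&\text{for }d\in\{0,1,\Box,\vdash,\dashv\}.
\end{align*}
The formula $\mathit{Init}_d(\ov u)$ says that $d$ is the tile prescribed for column $\ov u$ of row $0$. To define it, let $Z_h:=\bigwedge_{i\geq h}Q_0(u_i)$, which says that $\ov u<n^{h-1}$. Put
\begin{align*}
\mathit{Init}_{\vdash}&:=Z_1,\qquad\qquad \mathit{Init}_{\dashv}:=\textstyle\bigwedge_iQ_{n-1}(u_i),\\
\mathit{Init}_1&:=\Bigl(Z_3\wedge Q_1(u_2)\wedge\textstyle\bigvee_{j:\,w_j=1}Q_j(u_1)\Bigr)\\
&\qquad\vee\Bigl(Z_4\wedge Q_1(u_3)\wedge\textstyle\bigvee_{j<n}\bigl(Q_j(u_1)\wedge P_j(u_2)\bigr)\Bigr),\\
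\mathit{Init}_0&:=Z_4\wedge\bigl(Q_0(u_3)\vee Q_1(u_3)\bigr)\wedge\neg Z_1\wedge\neg\mathit{Init}_1,
\end{align*}
and let $\mathit{Init}_\Box$ say that none of these four formulae holds.

We have used a bounded number of formulae, each of length $O(n)$ and each with a bounded number of auxiliary atoms. An $N$-tiling for $u(w,z(X))$, together with the successor relation, gives an expansion satisfying $\Psi_w$. Conversely, in any such expansion $S$ contains the successor relation, so the relations $T_d$ describe an $N$-tiling for $u(w,z(X))$.
\end{proof}

\begin{theorem}\label{hard}
For every $L\in\mathcal C$, there is a polynomial-time map from words $w$ of length $n\geq2$ to $\UF$-sentences $\varphi_w$ of length $O(n)$ such that $\varphi_w$ is satisfiable iff $w\in L$. If $L\in\NTIME(2^{O(n\log n)})$, then the map can be chosen so that every satisfiable $\varphi_w$ has a model with $n$ elements.
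\end{theorem}
\begin{proof}
Let $\varphi_w$ be the conjunction of $\psi_{\mathit{tag}}$, $\Psi_w^{\mathit{loc}}$ and the sentences
\begin{align}
&\forall x\exists y\,\textstyle\bigvee_{i<n}\bigl(Q_i(x)\wedge Q_{(i+1)\bmod n}(y)\bigr),\label{E1}\\
&\forall x\exists y\,\Bigl(\mathit{Inc}_P(x,y)\wedge\textstyle\bigvee_{i<n}\bigl(Q_i(x)\wedge Q_i(y)\bigr)\Bigr).\label{E2}
\end{align}
Its length is $O(n)$. A tagged model satisfies (\ref{E1}) and (\ref{E2}) iff it realises every combination of a tag and an $n$-bit number. In such a model, every matrix $z$ equals $z(X)$ for some transversal $X$. The first claim now follows from Lemmas \ref{local} and \ref{compute}.

For the second claim, take a machine that ignores $z$, and omit (\ref{E2}). By (\ref{E1}), every model still has a transversal, so satisfiability of $\varphi_w$ implies $w\in L$. If $w\in L$, then a tagged model consisting of a single transversal expands to a model of $\varphi_w$.
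\end{proof}

\subsection{Consequences for translations}

\begin{theorem}\label{unconditional}
Let $n$ denote the length of the input sentence.
\begin{enumerate}
\item For some $\varepsilon>0$, satisfiability for $\UF$ is not in $\NTIME(2^{\varepsilon n\log n})$.
\item No translation of $\UF$ into $\MFO$ or $\FO$ that is computable in time $2^{o(n\log n)}$ has length $o(n\log n)$.
\item Fix $v$. No translation of $\UF$ into $v$-variable first-order logic that is computable in time $2^{o(n\log n)}$ has the following property: whenever $\varphi$ has a model of finite size $d$, then $\varphi^*$ has a model of size at most $d\cdot2^{o(n\log n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $m$ for the length of a word $w$. As $(m+1)^{m+1}=o(m^{2m})$, the nondeterministic time hierarchy theorem \cite{sfm} provides a language $L$ in $\NTIME(m^{2m})$ but not in $\NTIME(m^m)$. Take the sentences $\varphi_w$ of length $O(m)$ given by the second claim of Theorem \ref{hard}. We show that the failure of any item would put $L$ in $\NTIME(m^m)$.

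For the first item this is immediate when $\varepsilon$ is small enough. For the second, compute $\varphi_w^*$ and apply Lemma \ref{target}. The total time is $2^{o(m\log m)}$.

For the third, fix a rational $\delta>0$. If $w\in L$ and $m$ is large, then $\varphi_w^*$ has a model with at most $m^{\delta m}$ elements. If $w\notin L$, it has no model. So we may guess a domain of at most this size, guess truth values for the ground instances of the atoms of $\varphi_w^*$, and evaluate the sentence. The time needed is polynomial in $|\varphi_w^*|\cdot m^{v\delta m}$. Since $|\varphi_w^*|\leq2^{o(m\log m)}$, this is $O(m^m)$ when $\delta$ is small enough.
\end{proof}

Suppose that length is instead measured in bits. The sentence $\varphi_w$ has $\ell=O(m\log m)$ bits, and satisfiability of $\ell$-bit $\MFO$-sentences is in $\NTIME(2^{O(\ell/\log\ell)})$ \cite{lewis}. The same proof therefore shows that no polynomial-time translation into $\MFO$ turns $\ell$ bits into $o(\ell\log\ell)$ bits. For $\FO$, our unconditional superlinear bound concerns the number of symbols only.

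Theorem \ref{hard} and Lemma \ref{target} also show that a polynomial-time translation of length $o(n^2)$ into $\MFO$ or $\FO$ would give $\mathcal C\subseteq\NTIME(2^{o(n^2)})$. Exhaustive search over the matrices $z$ could then always be avoided. For faithful translations, we next obtain the quadratic bound from a standard hypothesis.

\section{A quadratic lower bound under NETH}

Let $k\geq2$ and $b\geq1$. A \emph{$(k,b)$-crossword} $C$ consists of sets $A_1,\dots,A_k$ and $B_1,\dots,B_k$ of words of length $k$ over the alphabet $\{0,1\}^b$. A \emph{solution} is a $k\times k$ matrix over this alphabet whose $i$-th row is in $A_i$ and whose $j$-th column is in $B_j$, for all $i,j\in[k]$.

\subsection{Expressing that a crossword has no solution}

Take unary symbols $\Row_i$, $\Col_i$ and $P_{i,l}$, where $i\in[k]$ and $l\in[b]$. For a word $e$ of length $k$, let $P(e)$ be the set of symbols $P_{h,l}$ such that bit $l$ of the $h$-th letter of $e$ is $1$. We represent $C$ by the set of colours
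\[
T(C):=\bigl\{\{\Row_i\}\cup P(e)\ \big|\ i\in[k],\,e\in A_i\bigr\}\cup\bigl\{\{\Col_j\}\cup P(e)\ \big|\ j\in[k],\,e\in B_j\bigr\}.
\]
Define $\Agree(x,y)$ to be the formula
\[
\bigwedge_{l\in[b]}\Bigl(\ \bigvee_{j\in[k]}\bigl(\Col_j(y)\wedge P_{j,l}(x)\bigr)\ \leftrightarrow\ \bigvee_{i\in[k]}\bigl(\Row_i(x)\wedge P_{i,l}(y)\bigr)\Bigr).
\]
If $x$ represents a word for row $i$ and $y$ a word for column $j$, this says that the two words have the same letter in the cell where they cross.

Let $R$ be a $2k$-ary symbol, $\ov x=(x_1,\dots,x_k)$ and $\ov y=(y_1,\dots,y_k)$. Let $\varphi_{k,b}$ be the universal closure of the conjunction of
\begin{align}
\textstyle\bigwedge_{i\in[k]}\bigl(\Row_i(x_i)\wedge\Col_i(y_i)\bigr)&\to R(\ov x,\ov y),\label{C1}\\
R(\ov x,\ov y)\wedge\Agree(x_1,y_1)\wedge\neg\Col_k(y_1)&\to R(\ov x,\rho\ov y),\label{C2}\\
R(\ov x,\ov y)\wedge\Agree(x_1,y_1)\wedge\Col_k(y_1)&\to\neg\Row_k(x_1)\wedge R(\rho\ov x,\rho\ov y).\label{C3}
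\end{align}
This is a $\UF$-sentence of length $O(kb)$ and width $2k$.

\begin{lemma}\label{crossword}
Assume that $T(C)\neq\emptyset$. Then $T(C)\in\Pal(\varphi_{k,b})$ iff $C$ has no solution.
\end{lemma}
\begin{proof}
Consider any model of the unary symbols with the palette $T(C)$. A \emph{candidate} is a pair $(\ov a,\ov c)$ of $k$-tuples such that $\Row_i(a_i)$ and $\Col_i(c_i)$ hold for all $i$. The crossword has a solution iff some candidate satisfies $\Agree(a_i,c_j)$ for all $i$ and $j$. We order the cells $(i,j)$ lexicographically.

Assume that there is such a candidate and that $R$ satisfies (\ref{C1})--(\ref{C3}). By induction on $(i,j)$, we get $R(\rho^{i-1}\ov a,\rho^{j-1}\ov c)$ for every cell. At the cell $(k,k)$, formula (\ref{C3}) gives $\neg\Row_k(a_k)$, a contradiction.

Assume then that there is no such candidate. Let $R$ consist of the tuples $(\rho^{i-1}\ov a,\rho^{j-1}\ov c)$ such that $(\ov a,\ov c)$ is a candidate and $\Agree(a_{i'},c_{j'})$ holds for all cells $(i',j')$ before $(i,j)$. Then (\ref{C1}) holds. Consider a tuple in $R$ that also satisfies $\Agree(a_i,c_j)$. We have $\Col_k(c_j)$ iff $j=k$. If $j<k$, the tuple for the cell $(i,j+1)$ is in $R$, as (\ref{C2}) requires. If $j=k$, our assumption gives $i<k$. Hence $\neg\Row_k(a_i)$ holds and the tuple for the cell $(i+1,1)$ is in $R$, as (\ref{C3}) requires.
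\end{proof}

\subsection{From clauses to crosswords}

A solution has $k^2b$ bits. We now fit a 3-CNF formula with a proportional number of clauses into a crossword. The rows check the clauses, and the columns carry truth values between rows. The routing is done by edge colouring, as is usual for switching networks.

\begin{lemma}\label{routing}
Let $F$ be a 3-CNF formula with $m$ clauses. Assume that $kb\geq24$ and $k^2b\geq24m$. In time $2^{O(kb)}$, one can compute a $(k,b)$-crossword $C$ with $T(C)\neq\emptyset$ that has a solution iff $F$ is satisfiable.
\end{lemma}
\begin{proof}
Distribute the clauses among the $k$ rows, at most $\lceil m/k\rceil$ to each. For each variable of $F$, list its occurrences and join every two consecutive ones by a \emph{link}. A link \emph{touches} the one or two rows that contain its ends. Each row is touched by at most $\Delta:=6\lceil m/k\rceil$ links, and
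\[
2\Delta\ \leq\ 12m/k+12\ \leq\ kb.
\]
A link shares a row with fewer than $2\Delta$ other links. We can therefore greedily label the links with pairs $(j,l)\in[k]\times[b]$ so that links touching a common row get different labels.

Put a word $e$ in $A_i$ iff the variable occurrences in row $i$ can be given truth values, each occurrence separately, so that the following conditions hold.
\begin{enumerate}
\item Every clause in row $i$ is true.
\item If an occurrence in row $i$ is an end of a link labelled $(j,l)$, then its value is bit $l$ of the letter $e_j$.
\end{enumerate}
Put a word $e$ in $B_j$ iff, for every link that has a label $(j,l)$ and has its ends in rows $i$ and $i'$, the letters $e_i$ and $e_{i'}$ agree in bit $l$. The word consisting of zeros is in $B_j$, so $T(C)\neq\emptyset$. There are $2^{kb}$ words and at most $kb$ occurrences in a row, so exhaustive search computes $C$ in time $2^{O(kb)}$.

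Given a satisfying assignment of $F$, let bit $l$ of the cell $(i,j)$ be the value of the variable of the unique link labelled $(j,l)$ that touches row $i$, or $0$ if there is no such link. This is a solution. Conversely, a solution provides truth values for all occurrences that make every clause true. The two ends of a link get the same value, by the second condition and the definition of $B_j$. Hence all occurrences of a variable get the same value, and $F$ is satisfiable.
\end{proof}

Call a function $k(n)$ \emph{regular} if it is computable in time polynomial in $n$ and satisfies $2\leq k(n)\leq n$ and $k(n+1)\leq2k(n)$ for all large $n$. Examples are the constants from $2$ on, $\lceil\log n\rceil$, $\lceil\sqrt n\,\rceil$ and $n$. For a regular function, let
\[
\psi_n:=\varphi_{k(n),\,\lceil n/k(n)\rceil}.
\]
This sentence has length $O(n)$ and width $2k(n)$.

\begin{theorem}\label{conditional}
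Assume NETH. There are $\varepsilon>0$ and $k_0$ such that, for every regular function $k(n)$ that is eventually at least $k_0$ and every faithful polynomial-time translation of $\UF$ into $\MFO$ or $\FO$,
\[
|\psi_n^*|>\varepsilon\,n\,k(n)\quad\text{for infinitely many }n.
\]
In particular, no such translation has length $o(n^2)$.
\end{theorem}
\begin{proof}
The sparsification lemma \cite{ipz} states that for every $\delta>0$, a 3-CNF formula with $v$ variables can be turned, in deterministic time $2^{\delta v}v^{O(1)}$, into an equivalent disjunction of at most $2^{\delta v}$ 3-CNF formulae with $O_\delta(v)$ clauses each. A disjunction is refuted by refuting every disjunct. NETH thus gives a $\gamma>0$ such that unsatisfiable 3-CNF formulae with $m$ \emph{clauses} cannot be recognised in nondeterministic time $O(2^{\gamma m})$.

Suppose that $|\psi_n^*|\leq\varepsilon nk(n)$ for all $n\geq n_0$. We may assume that the stated inequalities on $k(n)$ also hold from $n_0$ on. Let $F$ have $m$ clauses, where $m$ is large. Let $n\geq n_0$ be least with $nk(n)\geq24m$. Since $n^2\geq24m$, we have $n>\max(n_0,24)$. By minimality,
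\[
nk(n)\ \leq\ 4(n-1)k(n-1)\ <\ 96m,
\]
and so $n<96m/k_0$.

Put $k:=k(n)$ and $b:=\lceil n/k\rceil$. Then $n\leq kb\leq2n$, and Lemma \ref{routing} yields a crossword $C$ for $F$. Let $\sigma$ be the set of unary symbols of $\psi_n$, so that $|\sigma|\leq4n$. By Lemma \ref{crossword} and faithfulness,
\[
F\text{ is unsatisfiable}\quad\Leftrightarrow\quad T(C)\in\Pal_\sigma(\psi_n^*).
\]
Computing $\psi_n^*$ takes time polynomial in $m$. By Lemmas \ref{routing} and \ref{target}, computing $C$ and verifying the right-hand side take nondeterministic time
\[
2^{c(n+|\psi_n^*|)}\ \leq\ 2^{96c(1/k_0+\varepsilon)m},
\]
where $c$ depends neither on the function $k(n)$ nor on the translation. Choosing $\varepsilon$ and $k_0$ with $96c(1/k_0+\varepsilon)<\gamma$ gives a contradiction. The last claim is the case $k(n)=n$.
\end{proof}

\section{Matching upper bounds}

We now fix a $\UF$-sentence $\varphi$ of length $n$ and width $k$. Let $\sigma$ be its set of unary symbols. We first bound the time needed to recognise $\Pal(\varphi)$, and then describe the computation in $\MFO$.

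\subsection{Recognising palettes}

We use the Scott normal form of \cite{kk}. The models of $\varphi$ are exactly the reducts of the models of a sentence
\[
\theta\ =\ \bigwedge_i\forall\ov x\,\alpha_i\ \wedge\ \bigwedge_j\forall x\exists\ov y\,\beta_j
\]
of length $O(n)$ and width at most $k$, whose matrices $\alpha_i$ and $\beta_j$ are uniform. Appendix \ref{normalform} verifies the length bound. The \emph{core} of a conjunct is the common set of variables of its atoms with two or more variables. If there are no such atoms, the core consists of the first quantified variable.

Let $\tau$ be the vocabulary of $\theta$. The \emph{type} of an element $a$ is the set of symbols $R\in\tau$ such that $R(a,\dots,a)$ holds. There are $2^{O(n)}$ types.

Let $\Theta$ be a non-empty set of types and let $\ov t\in\Theta^q$. A \emph{table for $\ov t$} is a $\tau$-model with the domain $[q]$ in which each $i$ has the type $t_i$. A \emph{placement} of a conjunct maps its core onto $[q]$ and its other variables to $\Theta$. A table and a placement give a truth value to the matrix: atoms over core variables are evaluated in the table, and every other atom has one variable and is evaluated by the type of that variable. Only facts whose arguments span $[q]$ or a singleton are consulted. A table is \emph{safe} if every placement of every conjunct $\forall\ov x\,\alpha_i$ makes $\alpha_i$ true.

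The following criterion recasts the argument of \cite{hk}. Its first condition corresponds to the formulae $\psi_{\mathit{total}}$ and $\psi_{\mathit{local}}$ of that paper.

\begin{lemma}\label{criterion}
The sentence $\theta$ has a model whose set of types is $\Theta$ iff the following conditions hold.
\begin{description}
\item[(U)] For all $q\in[k]$ and $\ov t\in\Theta^q$, there is a safe table for $\ov t$.
\item[(E)] For every $t\in\Theta$ and every conjunct $\forall x\exists\ov y\,\beta_j$, there are a safe table and a placement, bijective on the core, that give $x$ the type $t$ and make $\beta_j$ true.
\end{description}
\end{lemma}
\begin{proof}
Let $\A$ be such a model. Elements $a_1,\dots,a_q$, not necessarily distinct, induce the table in which $R(i_1,\dots,i_r)$ holds iff $\A\models R(a_{i_1},\dots,a_{i_r})$. Since $\theta$ has no equality, each placement gives its matrix the same truth value as some assignment in $\A$. The table is therefore safe, which proves (U). For (E), take an assignment satisfying $\beta_j$ in which $x$ has the type $t$. Use the table induced by the values of the core variables, and map the other variables to the types of their values.

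Assume then (U) and (E). We build a countable model, starting with one element of each type in $\Theta$. A \emph{task} consists of an element $a$ and a conjunct $\forall x\exists\ov y\,\beta_j$. We treat the tasks one at a time, so that every task that arises is eventually treated. For a given task, apply (E) to the type of $a$. Assign $a$ to $x$, and assign distinct new elements of the prescribed types to the variables $\ov y$. Let $X$ be the set of values of the core variables. If $|X|\geq2$, copy the facts spanning $X$ from the table. No conflict arises, because $X$ then contains a new element.

After all tasks have been treated, use (U) to define the facts spanning each remaining set of size between $2$ and $k$. Let all facts spanning larger sets be false. The conjuncts $\forall x\exists\ov y\,\beta_j$ hold by construction. An assignment for a conjunct $\forall\ov x\,\alpha_i$ maps the core onto a set of at most $k$ elements. The facts spanning this set agree with a safe table; for a singleton this is (U) with $q=1$. Hence $\alpha_i$ is true.
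\end{proof}

\begin{lemma}\label{algorithm}
Given $\varphi$ and $T$, whether $T\in\Pal(\varphi)$ can be decided in nondeterministic time $2^{O(nk)}$. If $\mathrm{NP}=\mathrm{coNP}$, it can be decided in nondeterministic time $2^{O(n+k\log k)}$.
\end{lemma}
\begin{proof}
Guess a non-empty set $\Theta$ of types with $\{t\cap\sigma\mid t\in\Theta\}=T$. It remains to verify (U) and (E). Put $K:=2^{n+k\lceil\log k\rceil}$.

A core can be mapped onto $[q]$ in at most $k^k$ ways. The placements thus consult $O(nk^k)$ facts of a table altogether, and only these need to be guessed. A variable outside the core matters only through the truth values of the atoms in which it occurs. For each such variable we can read from $\Theta$ which combinations of these values are possible. There are $2^{O(n)}$ joint combinations, as the matrix has $O(n)$ atoms. Hence a safe table for a given tuple $\ov t$ can be guessed and verified in time $K^{O(1)}$.

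Condition (E) requires $2^{O(n)}$ tables, so it can be verified in nondeterministic time $K^{O(1)}$. Condition (U) requires $2^{O(nk)}$ tables, which gives the first claim. If the pair $(\varphi,\Theta)$ is padded with $K$ further symbols, then (U) becomes a $\Pi_2^p$ property. If $\mathrm{NP}=\mathrm{coNP}$, then $\Pi_2^p=\mathrm{NP}$, so (U) too can be verified in nondeterministic time $K^{O(1)}$.
\end{proof}

\subsection{Translating into monadic logic}

\begin{theorem}\label{upper}
There is a faithful polynomial-time translation of $\UF$ into the two-variable part of $\MFO$ that maps sentences of length $n$ and width $k$ to sentences of length $O(nk)$. If $\mathrm{NP}=\mathrm{coNP}$, there is such a translation of length $O(n+k\log k)$.
\end{theorem}
\begin{proof}
Let $M$ be the relevant machine from Lemma \ref{algorithm}. Its input is $wu_T$, where $w$ is a self-delimiting code of $\varphi$ with $O(n\log n)$ bits and $u_T$ is the characteristic vector of $T$. The $2^{|\sigma|}$ positions of $u_T$ are indexed by the colours, read as binary numerals. Let $m$ be a sufficiently large constant multiple of $nk$, or of $n+k\lceil\log k\rceil$ in the second case, and let $N:=2^m$. By Proposition \ref{tiling}, we have $T\in\Pal(\varphi)$ iff there is an $N$-tiling for $wu_T$.

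We describe row $0$ by a Boolean circuit of fan-in two whose input is an $m$-bit column number. The circuit decides whether the column lies in the segment occupied by $u_T$. If so, it outputs the colour that indexes this position. If not, it outputs the prescribed tile. Apart from looking up a bit of $w$, this takes a bounded number of comparisons and subtractions involving constants, and hence $O(m)$ gates. Every Boolean function of $r$ variables has a circuit with $O(2^r/r)$ gates, which can be constructed from its truth table in time $2^{O(r)}$ \cite{lupanov}. Thus the lookup takes $O(n)$ gates, and the whole circuit has $O(m)$ gates.

The sentence $\varphi^*$ uses the symbols in $\sigma$ and the following fresh unary symbols: $X_0,\dots,X_{m-1}$ for a column number, $Y_0,\dots,Y_{m-1}$ for a row number, $T_d$ for each tile $d$, and one symbol for each gate. Let $C_P$, for $P\in\sigma$, be the symbols of the gates that output the colour. The sentence states the following.
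\begin{enumerate}
\item Every element has exactly one tile, and elements with equal coordinates have equal tiles.
\item Every element has a right neighbour and an upper neighbour, with coordinates taken modulo $N$.
\item Neighbours respect $D_H$ and $D_V$, except where a coordinate wraps around. Elements in column $0$ of row $N-1$ have the tile $\mathit{acc}$.
\item At every element, the gate symbols record the evaluation of the circuit on the column number.
\item An element of row $0$ outside the segment of $u_T$ has the tile output by the circuit. An element $x$ of row $0$ inside that segment has the tile $0$ or $1$, and it satisfies
\[
T_1(x)\ \leftrightarrow\ \exists y\bigwedge_{P\in\sigma}\bigl(P(y)\leftrightarrow C_P(x)\bigr).
\]
\end{enumerate}
Using $\mathit{Inc}_X$ and $\mathit{Inc}_Y$, each item can be written with two variables and $O(m)$ symbols, in polynomial time.

Let a model of $\varphi^*$ have the palette $T$. By the second item, all pairs of coordinates are realised. The other items show that the tiles form an $N$-tiling for $wu_T$, so $T\in\Pal(\varphi)$.

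Conversely, let $T\in\Pal(\varphi)$. Take the $N^2$ cells of an $N$-tiling for $wu_T$ as the domain, and interpret the fresh symbols as intended. Since $1\leq|T|\leq N^2$, we can interpret $\sigma$ so that the palette is $T$. The resulting model satisfies $\varphi^*$.
\end{proof}

\section{Conclusion}

With length measured in symbols, $\UF$ is strictly harder than $\MFO$ and $\FO$. The translation of Hella and Kuusisto can be replaced by a faithful polynomial-time translation of length $O(n^2)$, but not by one of length $o(n\log n)$. The upper bound is optimal if NETH holds, and the lower bound is optimal if $\mathrm{NP}=\mathrm{coNP}$.

The lower bounds use no equality and so apply to $\UF$ with equality as well. We have proved the upper bounds only for the equality-free fragment. We also leave open whether NETH alone excludes subquadratic translations that are not faithful.

\begin{thebibliography}{99}

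\bibitem{bgg} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{carmosino} M.~Carmosino, J.~Gao, R.~Impagliazzo, I.~Mihajlin, R.~Paturi and S.~Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In \emph{Proc.\ ITCS}, 2016.

\bibitem{fk} O.~Fiuk and E.~Kiero\'nski. Alternating quantifiers in uniform one-dimensional fragments with an excursion into three-variable logic. \emph{Logical Methods in Computer Science}, 2025. arXiv:2404.03377.

\bibitem{fkm} O.~Fiuk, E.~Kiero\'nski and V.~Michielini. On the complexity of Maslov's class $\ov{\mathrm K}$. In \emph{Proc.\ LICS}, 2024.

\bibitem{furer} M.~F\"urer. The computational complexity of the unconstrained limited domino problem (with implications for logical decision problems). In \emph{Logic and Machines}, LNCS 171, 1984.

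\bibitem{crosswords} L.~Gourv\`es, A.~Harutyunyan, M.~Lampis and N.~Melissinos. Filling crosswords is very hard. In \emph{Proc.\ ISAAC}, 2021.

\bibitem{gkv} E.~Gr\"adel, P.~Kolaitis and M.~Vardi. On the decision problem for two-variable first-order logic. \emph{Bulletin of Symbolic Logic}, 3(1):53--69, 1997.

\bibitem{hk} L.~Hella and A.~Kuusisto. One-dimensional fragment of first-order logic. In \emph{Advances in Modal Logic} 10, 2014. arXiv:1404.4004.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{kk} E.~Kiero\'nski and A.~Kuusisto. Complexity and expressivity of uniform one-dimensional fragment with equality. In \emph{Proc.\ MFCS}, 2014. arXiv:1409.0731.

\bibitem{survey} A.~Kuusisto. On the uniform one-dimensional fragment. In \emph{Proc.\ Description Logics}, 2016. arXiv:1604.01673.

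\bibitem{kl} A.~Kuusisto and C.~Lutz. Weighted model counting beyond two-variable logic. In \emph{Proc.\ LICS}, 2018. arXiv:1804.10185.

\bibitem{lewis} H.~R.~Lewis. Complexity results for classes of quantificational formulas. \emph{Journal of Computer and System Sciences}, 21(3):317--353, 1980.

\bibitem{lupanov} O.~B.~Lupanov. A method of circuit synthesis. \emph{Izvestiya VUZ, Radiofizika}, 1:120--140, 1958.

\bibitem{sfm} J.~Seiferas, M.~Fischer and A.~Meyer. Separating nondeterministic time complexity classes. \emph{Journal of the ACM}, 25(1):146--167, 1978.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{target}}\label{targetproof}

We may assume that $T\neq\emptyset$.

Let $\chi$ be in $\MFO$, and let $\sigma'$ be the union of $\sigma$ and the vocabulary of $\chi$. Since there is no equality, the truth of $\chi$ in a model depends only on the $\sigma'$-palette of the model. Guess a $\sigma'$-palette $T'$ whose restriction to $\sigma$ is $T$.

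Given $T'$, the truth value of a subformula $\beta$ under an assignment depends only on the truth values of those atoms of $\beta$ in which the variable occurs free. Working upwards from the atoms, we tabulate this dependence for every subformula. Each tabulation has at most $2^{|\chi|}$ entries. An entry for a Boolean combination is obtained by lookups. An entry for $\exists x\,\beta$ is obtained by trying each colour in $T'$ for $x$. The total time is $2^{O(|\chi|+|\sigma|)}$.

Now let $\chi$ be in $\FO$. Its models are the reducts of the models of a sentence of length $O(|\chi|)$ in Scott normal form, $\forall x\forall y\,\alpha\wedge\bigwedge_j\forall x\exists y\,\beta_j$, with quantifier-free matrices. List $T$ as $c_0,\dots,c_{p-1}$, and let $c_i(x)$ say that $x$ has the colour $c_i$. Add the conjunct
\[
\forall x\exists y\bigvee_{i<p}\bigl(c_i(x)\wedge c_{(i+1)\bmod p}(y)\bigr),
\]
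which holds exactly in the models with the palette $T$. The resulting sentence $\theta$ is satisfiable iff $T\in\Pal_\sigma(\chi)$. It is in Scott normal form, has length $O(|\chi|)+2^{O(|\sigma|)}$, and contains $r=O(|\chi|+|\sigma|)$ relation symbols.

By \cite[Section 4]{gkv}, a satisfiable sentence $\theta$ in Scott normal form with $r$ relation symbols has a model of size at most $|\theta|\cdot2^{O(r)}$. Such a model can be guessed and checked in time $2^{O(|\chi|+|\sigma|)}$.

The claim about satisfiability is the case $\sigma=\emptyset$ and $T=\{\emptyset\}$. \qed

\section{The normal form has linear length}\label{normalform}

Let $\varphi$ be a $\UF$-sentence. Repeatedly choose an innermost block $\gamma=\exists\ov y\,\beta$. Its matrix $\beta$ is uniform. Let $x$ be the free variable of $\gamma$, or a new variable if $\gamma$ is a sentence. Take a fresh unary symbol $P_\gamma$, and set aside the two conjuncts
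\[
\forall x\exists\ov y\,\bigl(P_\gamma(x)\to\beta\bigr)\qquad\text{and}\qquad\forall x\forall\ov y\,\bigl(\beta\to P_\gamma(x)\bigr).
\]
Together they are equivalent to $\forall x\,(P_\gamma(x)\leftrightarrow\gamma)$.

If $x$ is free in $\gamma$, replace this occurrence of $\gamma$ by $P_\gamma(x)$. Otherwise $P_\gamma$ holds everywhere or nowhere, and we replace $\gamma$ by $P_\gamma(z)$. Here $z$ is a variable bound by the nearest enclosing block, or a fixed variable $z_0$ if there is no enclosing block. When no block remains, prefix the formula with $\forall z_0$ and conjoin everything that was set aside.

Each symbol occurrence of $\varphi$, and each new atom that replaces a block, is copied at most twice. Each block contributes only a bounded number of further symbols. The result therefore has length $O(|\varphi|)$. Its new atoms are unary, so its matrices are uniform and its width is at most that of $\varphi$. Every model of $\varphi$ expands to a model of the result, and every model of the result satisfies $\varphi$.

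\end{document}
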